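\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}

\title{Large deviations for directed percolation on a thin rectangle,
without strong approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibrahim showed that the last-passage time across a sufficiently thin
$N\times k$ rectangle has the same large deviations as the largest
eigenvalue of the GUE, for centered i.i.d.\ weights of variance one that are
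Gaussian or have a finite exponential or stretched exponential moment. We
give a short proof of his three theorems, for both tails, starting from the
same facts about the GUE. A Taylor expansion in one variable takes the place
of the KMT approximation and of the Skorokhod embedding. Each of the original
ranges of $k$ is recovered or enlarged.
\end{abstract}

\section*{Introduction}

The link between last-passage percolation and random matrices is expected to
hold for a wide class of weights. On rectangles with comparable sides it is
known for special laws, such as the geometric and exponential ones. Thin
rectangles are more tractable, because a path then collects a long sum of
independent weights on each row. The usual way to exploit this is to couple
each row with a Brownian motion. For large deviations, such a coupling must
succeed outside an event that is much less likely than the deviation under
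study, and this is where the known proofs need deep tools. In this paper we
change the weights into Gaussian ones site by site, through an inequality
that carries no error term. Non-Gaussian weights are never coupled with
Brownian motion.

The model is the following. Let $\Pi(N,k)$ be the set of lattice paths that
join $(1,1)$ to $(N,k)$ by steps $(1,0)$ and $(0,1)$. For a real array
$\bx=(x_i^{(j)})_{i\le N,\,j\le k}$, put
\[
G(\bx)=\max_{\pi\in\Pi(N,k)}\ \sum_{(i,j)\in\pi}x_i^{(j)} .
\]
If $X$ is a random variable, the bold letter $\bX$ stands for an $N\times k$
array of independent copies of $X$, and $G(\bX)$ is the \emph{last-passage
time} with weights distributed as $X$. The letter $Z$ is reserved for a
standard normal variable. All limits are taken as $k\to\infty$, with
$N=N_k\ge k$ and $k=o(N)$.

\section{Results}\label{sec:results}

For geometric and exponential weights, and sides of comparable length,
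Johansson \cite{Joh} obtained the Tracy--Widom fluctuations and the large
deviations of the last-passage time. On thin rectangles, the fluctuation
result was extended to general weights by Baik and Suidan \cite{BS}, who used
the Skorokhod embedding, and by Bodineau and Martin \cite{BM}, who used the
Koml\'os--Major--Tusn\'ady (KMT) approximation \cite{KMT}. A recent extension
to the directed landscape is given in \cite{MZ}.

The reference model in these works is Brownian percolation. Given independent
standard Brownian motions $B^{(1)},\dots,B^{(k)}$, let
\[
L(N,k)=\sup_{0=u_0\le u_1\le\dots\le u_k=N}\
\sum_{j=1}^k\big(B^{(j)}_{u_j}-B^{(j)}_{u_{j-1}}\big).
\]
Then $L(N,k)$ has the law of $\sqrt N\,L(1,k)$. By \cite{Bar,GTW}, $L(1,k)$
has the law of the largest eigenvalue of a $k\times k$ matrix from the
Gaussian Unitary Ensemble (GUE), with entries of variance one. The large
deviations of this eigenvalue are classical: for every $\varepsilon>0$,
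\begin{align}
\frac1k\log\PP\big[L(1,k)\ge2\sqrt k(1+\varepsilon)\big]
&\longrightarrow-J_{GUE}(\varepsilon),\label{eq:J}\\
\frac1{k^2}\log\PP\big[L(1,k)\le2\sqrt k(1-\varepsilon)\big]
&\longrightarrow-I_{GUE}(\varepsilon),\label{eq:I}
\end{align}
where $J_{GUE}(\varepsilon)=4\int_0^\varepsilon\sqrt{x(x+2)}\,dx$ and
$0<I_{GUE}(\varepsilon)<\infty$. See \cite{BDG,Led2,Jan} for \eqref{eq:J} and
\cite{BG,Fer} for \eqref{eq:I}.

Taking these limits as his input, Ibrahim \cite{Ibr} found conditions on $X$
and $k$ under which, for every $\varepsilon>0$,
\begin{align}
\frac1k\log\PP\big[G(\bX)\ge2\sqrt{Nk}(1+\varepsilon)\big]
&\longrightarrow-J_{GUE}(\varepsilon),\label{eq:right}\\
\frac1{k^2}\log\PP\big[G(\bX)\le2\sqrt{Nk}(1-\varepsilon)\big]
&\longrightarrow-I_{GUE}(\varepsilon).\label{eq:left}
\end{align}
From the same input we prove the following versions of his three main
theorems.

\begin{theorem}\label{th:gauss}
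Let $X$ be standard normal. Then \eqref{eq:right} holds if $k=o(N)$, and
\eqref{eq:left} holds if $k=o(N^{1/2})$.
\end{theorem}

\begin{theorem}\label{th:exp}
Let $\E X=0$, $\E X^2=1$, and $\E e^{\mu|X|}<\infty$ for some $\mu>0$. Then
\eqref{eq:right} holds if $k=o(N)$, and \eqref{eq:left} holds if
$k=o(N^{1/3})$.
\end{theorem}

\begin{theorem}\label{th:sub}
Let $\E X=0$, $\E X^2=1$, and $\E e^{\mu|X|^\gamma}<\infty$ for some $\mu>0$
and $0<\gamma<1$. Then \eqref{eq:right} holds if $k=O(N^\alpha)$ for some
$\alpha<\gamma/(2-\gamma)$, and \eqref{eq:left} holds if
$k=o(N^{\gamma/(4-\gamma)})$.
\end{theorem}

These statements contain Theorems 1.1--1.3 of \cite{Ibr}. In the first two,
the conditions for the left tail are unchanged, while the right tail was
obtained there for $k=o(N/\log N)$ and $k=o(N/\log^2N)$ respectively. In the
third, the original condition is $k=o(N^\alpha)$, with
$\alpha<\gamma/(2\gamma+2)$ for the right tail and
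$\alpha<\gamma/(5\gamma+4)$ for the left tail. The exponents $1/3$,
$\gamma/(2-\gamma)$ and $\gamma/(4-\gamma)$ cannot be raised under the stated
moment assumptions. We do not consider the non-asymptotic inequalities that
complement the main theorems in \cite{Ibr}.

The proofs in \cite{Ibr} are the only earlier ones we know. They use the KMT
approximation for exponential tails. For stretched exponential tails they use
the Skorokhod embedding, Sawyer's bound on the embedding times and the
Fuk--Nagaev inequality. The continuity of $I_{GUE}$ is obtained from
potential theory. Here Lemma \ref{lem:one}, which is proved by Taylor's
formula, handles both classes of weights and both tails, and the continuity
of $I_{GUE}$ follows from convexity. Besides the facts recalled above, we use
three standard Gaussian tools: the reflection principle, log-concavity and
concentration.

The method is a variant of Lindeberg's replacement argument. Chatterjee
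\cite{Cha} applied that argument to maxima, smoothing them as in
\eqref{eq:F} below. Suidan \cite{Sui} used Chatterjee's theorem to reprove
the fluctuation result on thin rectangles, and his work is the closest to
ours in method. That comparison has an additive error of polynomial size,
which hides exponentially small probabilities; removing this error is the
purpose of Lemma \ref{lem:one}. Two other ingredients have precedents. The
slow variation of the derivatives of the smoothed maximum is exploited in
\cite{CCK}, and averaging over a small noise before the replacement appears,
for a different purpose, in \cite{MOO}. Our treatment of Gaussian weights
keeps the coupling of \cite{BM,Ibr} and only shortens the estimate of its
error.

Sections \ref{sec:gauss}, \ref{sec:exp} and \ref{sec:sub} contain the proofs
of the three theorems, in order. Section \ref{sec:sharp} gives the example
showing that the exponents are optimal.

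\section{Proof of Theorem \ref{th:gauss}}\label{sec:gauss}

The following notation is used in the rest of the paper:
\[
T=\sqrt{Nk},\qquad n=N+k-1,\qquad \ell=\log(2eN/k).
\]
Every path has $n\le T^2$ sites, and the number of paths is
$\binom{N+k-2}{k-1}\le\binom{2N}{k}\le e^{k\ell}$. To treat the two tails
together, we set
\[
(\theta,v,R)=
\begin{cases}
(+1,\ k,\ J_{GUE})&\text{for the right tail,}\\
(-1,\ k^2,\ I_{GUE})&\text{for the left tail,}
\end{cases}
\qquad\quad
\xi_X=\theta\Big(\frac{G(\bX)}{2T}-1\Big).
\]
We say that random variables $\xi$, indexed by $k$, \emph{have rate $R$} if
$v^{-1}\log\PP[\xi\ge t]\to-R(t)$ for every $t>0$. Both \eqref{eq:right} and
\eqref{eq:left} then say that $\xi_X$ has rate $R$.

\begin{lemma}\label{lem:R}
\textup{(i)} The function $R$ is continuous and strictly increasing on
$(0,\infty)$.

\textup{(ii)} Suppose that $\xi$ has rate $R$, that $\kappa=\kappa_k\to1$,
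and that $v^{-1}\log\PP[|\xi'-\kappa\xi|\ge\varepsilon]\to-\infty$ for every
$\varepsilon>0$. Then $\xi'$ has rate $R$.
\end{lemma}

\begin{proof}
(i) For $J_{GUE}$ this is read off the formula. For $I_{GUE}$, recall that a
Gaussian measure $\nu$ is log-concave \cite{Pre}: for convex sets $A,A'$ and
$0<p<1$, we have $\nu(pA+(1-p)A')\ge\nu(A)^p\nu(A')^{1-p}$. The largest
eigenvalue is a convex function of the matrix, so
\[
I_k(t)=-k^{-2}\log\PP\big[L(1,k)\le2\sqrt k(1-t)\big]
\]
is convex on $\R$. Its finite limit $I_{GUE}$ is therefore convex, and hence
continuous, on $(0,\infty)$. Also $I_k(-1)\to0$ by \eqref{eq:J}. For $0<s<t$,
convexity thus gives
$I_{GUE}(s)\le\frac{1+s}{1+t}\,I_{GUE}(t)<I_{GUE}(t)$.

(ii) Let $0<2\varepsilon<t$ and $p_k=\PP[|\xi'-\kappa\xi|\ge\varepsilon]$.
For large $k$,
\[
\PP[\xi\ge t+2\varepsilon]-p_k\ \le\ \PP[\xi'\ge t]\ \le\
\PP[\xi\ge t-2\varepsilon]+p_k .
\]
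Take $v^{-1}\log$, let $k\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

We now realize the Gaussian weights as $Z_i^{(j)}=B^{(j)}_i-B^{(j)}_{i-1}$. A
path $\pi$ is described by integers $1=i_0\le i_1\le\dots\le i_k=N$, where
$\pi$ occupies the columns $i_{j-1},\dots,i_j$ of row $j$. Its weight is
\[
\sum_{j=1}^k\big(B^{(j)}_{i_j}-B^{(j)}_{i_{j-1}-1}\big).
\]
Attach to $\pi$ those sequences $u$ in the definition of $L(N,k)$ that
satisfy $i_j-1\le u_j\le i_j$ for all $j$. Every path has such a sequence,
and every sequence is attached to some path. Let $O_i^{(j)}$ be the
oscillation of $B^{(j)}$ on $[i-1,i]$. If $u$ is attached to $\pi$, their
weights differ by at most
\[
\Omega_\pi=\sum_{j=1}^k\big(O^{(j)}_{i_{j-1}}+O^{(j)}_{i_j}\big).
\]
Hence $|G(\bZ)-L(N,k)|\le\max_\pi\Omega_\pi$.

By the reflection principle, each oscillation is a sum of two variables
distributed as $|Z|$. For fixed $\pi$, each of the $k$ independent terms of
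$\Omega_\pi$ is thus a sum of four such variables. By H\"older's inequality,
its moment-generating function at $y>0$ is at most
$\E e^{4y|Z|}\le2e^{8y^2}$. Markov's inequality with $y=x/(16k)$ gives
$\PP[\Omega_\pi\ge x]\le2^ke^{-x^2/(32k)}$. Summing over the paths, we obtain
\[
\PP\big[|G(\bZ)-L(N,k)|\ge2\varepsilon T\big]
\le\exp\big(k\ell+k\log2-\varepsilon^2N/8\big).
\]
Here $k\ell=o(N)$, and the hypothesis of the theorem is $v=o(N)$ for either
tail. By \eqref{eq:J}, \eqref{eq:I} and scaling,
$\theta\big(L(N,k)/(2T)-1\big)$ has rate $R$. By Lemma \ref{lem:R}(ii), so
does $\xi_Z$. \qed

\section{Exponential tails and the Lindeberg replacement}\label{sec:exp}

We begin with a single weight. In Lindeberg's argument, one matches the
Taylor terms of orders one and two and adds up the remainders. For the
functions we need, the remainder is bounded by small multiples of two terms
of lower order whose signs are known. We make those two terms slightly
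unequal, so that they absorb it. For the first, we shift the mean. For the
second, we replace a small part of the variance by a noise that is averaged
inside the convex test function. Below, $\E_W$ denotes integration with
respect to $W$ alone.

\begin{lemma}\label{lem:one}
For every $M>0$ there is $C=C(M)\ge1$ with the following property. Let
$\theta=\pm1$ and $0<\beta\le\lambda\le1/C$. Let $X,Y$ be centered, of
variance one, and such that
\begin{equation}\label{eq:moment}
\E\big[(1+|X|)^3e^{4\lambda|X|}\big]\le M,\qquad
\E\big[(1+|Y|)^3e^{4\lambda|Y|}\big]\le M .
\end{equation}
With $Z$ independent of $X$, put
\[
\eta=C\lambda,\qquad\delta=C\beta^2,\qquad\sigma=\sqrt{1-\eta},\qquad
W=\sqrt\eta\,Z-\theta\delta .
\]
If $h,\psi\in C^3(\R)$ satisfy
\begin{alignat}{3}
0&<h'\le1,&\qquad |h''|&\le\beta h',&\qquad |h'''|&\le\beta^2h',
\label{eq:h}\\
0&<\theta\psi'\le1,&\qquad 0<\psi''&\le\lambda|\psi'|,&\qquad
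|\psi'''|&\le\lambda\psi'',\label{eq:psi}
\end{alignat}
then
\[
\E\,\psi\big(\E_W h(\sigma X+W)\big)\le\E\,\psi\big(h(Y)\big).
\]
\end{lemma}

\begin{proof}
Note that $\eta\le1$ and $\delta\le\beta\le\lambda\le1$, whatever $C\ge1$ is.
The constants $K_1,K_2$ below are absolute. Set
\[
a=|\psi'(h(0))|\,h'(0),\qquad b=\psi''(h(0))\,h'(0)^2,\qquad
c=\psi'(h(0))\,h''(0).
\]
Then $a,b>0$ and $|c|\le\beta a$.

Let $(U,V)$ be either $(\sigma X,W)$ or $(Y,0)$. For a fixed value of $U$,
consider
\[
H(z)=\E_V\,h\big(z(U+V)\big),\qquad0\le z\le1 .
\]
By \eqref{eq:h}, $|h^{(j)}(x)|\le\beta^{j-1}h'(0)e^{\beta|x|}$ for $j=1,2,3$.
Since $|V|\le|Z|+1$, it follows that
\[
|H^{(j)}(z)|\le K_1\beta^{j-1}h'(0)\,(1+|U|)^je^{\lambda|U|}.
\]
Moreover $|H(z)-h(0)|\le|U|+2$, because $h'\le1$. The functions $\log|\psi'|$
and $\log\psi''$ are $\lambda$-Lipschitz by \eqref{eq:psi}. So the values of
$|\psi'|$ and $\psi''$ at $H(z)$ are at most $e^{\lambda(|U|+2)}$ times their
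values at $h(0)$. Using $h'(0)\le1$ and $\beta\le\lambda$, we get
\begin{align*}
|(\psi\circ H)'''|
&=\big|\psi'''(H)\,(H')^3+3\psi''(H)\,H'H''+\psi'(H)\,H'''\big|\\
&\le K_2(1+|U|)^3e^{4\lambda|U|}\,(\lambda b+\beta^2a).
\end{align*}
Apply Taylor's formula to $\psi\circ H$ on $[0,1]$ and integrate in $U$. As
$\E U=0$, we find that $\E\psi(H(1))$ differs from
\[
\psi(h(0))+\theta a\,\E V+\frac b2\,\E(U+\E V)^2+\frac c2\,\E(U+V)^2
\]
by at most $K_2M(\lambda b+\beta^2a)$. The last three terms add up to
$(b+c)/2$ for the pair $(Y,0)$. For the pair $(\sigma X,W)$ they add up to
\[
-\delta a+\frac b2(1-\eta+\delta^2)+\frac c2(1+\delta^2).
\]
Since $\delta^2(b+|c|)\le\lambda b+\beta^2a$, subtraction gives
\[
\E\psi\big(\E_Wh(\sigma X+W)\big)-\E\psi\big(h(Y)\big)
\le-C\beta^2a-\frac C2\lambda b+(2K_2M+1)(\lambda b+\beta^2a).
\]
The right-hand side is nonpositive for $C=4K_2M+2$.
\end{proof}

The lemma has no error term, so it can be applied at all $Nk$ sites without
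loss. We write $x_+=\max(x,0)$.

\begin{proposition}\label{prop:compare}
Let $C,\theta,\beta,\lambda,X,Y,\eta,\delta,\sigma$ be as in Lemma
\ref{lem:one}, and put
\[
\Delta=\frac{k\ell}\beta+\delta n+\sqrt\eta\;\E G(\bZ).
\]
Then, for all $\tau\in\R$ and $r>0$,
\begin{equation}\label{eq:compare}
\E\big(\theta\sigma G(\bX)-\tau\big)_+
\le\E\big(\theta G(\bY)-\tau+2\Delta+r\big)_++\lambda^{-1}e^{-\lambda r}.
\end{equation}
\end{proposition}

\begin{proof}
We smooth both the maximum over paths and the positive part, by setting
\begin{equation}\label{eq:F}
F(\bx)=\frac1\beta\log\sum_{\pi\in\Pi(N,k)}
\exp\Big(\beta\sum_{(i,j)\in\pi}x_i^{(j)}\Big),\qquad
\psi(y)=\frac1\lambda\log\big(1+e^{\lambda(\theta y-\tau+\Delta)}\big).
\end{equation}
As a function of one coordinate $x$, $F$ has the form
$\beta^{-1}\log(A+A'e^{\beta x})$ with $A\ge0$ and $A'>0$. Its first three
derivatives are
\[
p,\qquad\beta p(1-p),\qquad\beta^2p(1-p)(1-2p),
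\qquad\text{where }p=\frac{A'e^{\beta x}}{A+A'e^{\beta x}} .
\]
So $F$ satisfies \eqref{eq:h} in each coordinate, and this remains true after
averaging over other coordinates. The same computation shows that $\psi$
satisfies \eqref{eq:psi}.

Take $\bX,\bY,\bW$ independent and number the sites from $1$ to $Nk$. For
$0\le m\le Nk$, let
\[
Q_m=\E\,\psi\Big(\E_{\bW}
F\big(\sigma X_1+W_1,\dots,\sigma X_m+W_m,\,Y_{m+1},\dots,Y_{Nk}\big)\Big).
\]
For $m\ge1$, condition on $X_1,\dots,X_{m-1},Y_{m+1},\dots,Y_{Nk}$ and apply
Lemma \ref{lem:one} to
\[
h(x)=\E_{\bW}F\big(\sigma X_1+W_1,\dots,\sigma X_{m-1}+W_{m-1},\,x,\,
Y_{m+1},\dots,Y_{Nk}\big).
\]
This gives $Q_m\le Q_{m-1}$. Consequently
\begin{equation}\label{eq:tensor}
\E\,\psi\big(\E_{\bW}F(\sigma\bX+\bW)\big)\le\E\,\psi\big(F(\bY)\big).
\end{equation}

It remains to remove the smoothing. There are at most $e^{k\ell}$ paths, so
$G\le F\le G+k\ell/\beta$. Since $G$ is convex, subadditive and positively
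homogeneous,
\[
G(\bx)\le\E\,G(\bx+\sqrt\eta\,\bZ)\le G(\bx)+\sqrt\eta\;\E G(\bZ).
\]
Adding $-\theta\delta$ to all the weights adds $-\theta\delta n$ to $G$.
Hence, for every $\bx$, both $F(\bx)$ and $\E_{\bW}F(\bx+\bW)$ lie within
$\Delta$ of $G(\bx)$. Finally, for all real $w$,
\[
w_+\le\lambda^{-1}\log(1+e^{\lambda w})\le(w+r)_++\lambda^{-1}e^{-\lambda r}.
\]
The second inequality holds because the middle term is increasing,
$1$-Lipschitz, and at most $\lambda^{-1}e^{-\lambda r}$ at $w=-r$. Inserting
these bounds in \eqref{eq:tensor} gives \eqref{eq:compare}.
\end{proof}

We now deduce the large deviations. In view of Section \ref{sec:sub}, the law
of the weights is allowed to vary with $k$.

\begin{proposition}\label{prop:ldp}
For each $k$, let $X$ be centered and of variance one, with a law that may
depend on $k$. Suppose that there are numbers $\lambda=\lambda_k>0$ such that
\begin{equation}\label{eq:hyp}
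\lambda\to0,\qquad v+k\ell^2=o(\lambda T),\qquad
\limsup_{k\to\infty}\E\big[(1+|X|)^3e^{4\lambda|X|}\big]<\infty .
\end{equation}
Then $\xi_X$ has rate $R$.
\end{proposition}

\begin{proof}
Write $S_X(t)=\E(\xi_X-t)_+$. We first show that
\begin{equation}\label{eq:S}
v^{-1}\log S_X(t)\longrightarrow-R(t)\qquad\text{for every }t>0 .
\end{equation}

\emph{Gaussian weights.} By \eqref{eq:hyp} we have $v=o(T)$, hence $v=o(N)$,
and $\xi_Z$ has rate $R$ by Theorem \ref{th:gauss}. For large $k$, $G(\bZ)$
has a median $g$ in $[0,4T]$. Indeed, $G(\bZ)$ is at least the weight of one
fixed path, and $\PP[G(\bZ)\ge4T]\to0$ by Theorem \ref{th:gauss}. The
function $G$ is $\sqrt n$-Lipschitz for the Euclidean norm, so Gaussian
concentration \cite{Led1} gives $\PP[|G(\bZ)-g|\ge x]\le2e^{-x^2/(2n)}$ for
$x>0$. Thus $G(\bZ)/T$ is bounded in $L^q$ for every finite $q$. For
$t,\varepsilon>0$ and $q>1$, Markov's and H\"older's inequalities give
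\[
\varepsilon\,\PP[\xi_Z\ge t+\varepsilon]\le S_Z(t)
\le\|\xi_Z\|_q\,\PP[\xi_Z\ge t]^{1-1/q}.
\]
Letting $k\to\infty$, and then $\varepsilon\to0$ and $q\to\infty$, we obtain
\eqref{eq:S} for $Z$.

\emph{General weights.} Take $\beta=k\ell^2/T$. By \eqref{eq:hyp},
Proposition \ref{prop:compare} applies for large $k$ to the pairs $(X,Z)$ and
$(Z,X)$, with a fixed $C$. We have $\sigma\to1$ and, since $n\le2N$,
\[
\frac\Delta T\le\frac1\ell+2C\ell^4\sqrt{\frac kN}
+\sqrt{C\lambda}\;\frac{\E G(\bZ)}T\longrightarrow0 .
\]
Fix $0<s<t$, and choose $\tau=2T\sigma(t+\theta)$ and $r=(t-s)T$. The
left-hand side of \eqref{eq:compare} is then $2T\sigma S_X(t)$. On the
right-hand side, for large $k$,
\[
\frac{\theta G(\bY)-\tau+2\Delta+r}{2T}
=\xi_Y-\frac{s+t}2+(1-\sigma)(t+\theta)+\frac\Delta T\le\xi_Y-s .
\]
As $\lambda T\to\infty$, the two pairs give, for large $k$,
\[
\sigma S_X(t)\le S_Z(s)+e^{-(t-s)\lambda T},\qquad
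\sigma S_Z(t)\le S_X(s)+e^{-(t-s)\lambda T}.
\]
The exponential terms are negligible, because $v=o(\lambda T)$. Since $s<t$
are arbitrary and $R$ is continuous, \eqref{eq:S} passes from $Z$ to $X$.

\emph{Return to probabilities.} For $0<\varepsilon<t$,
\[
S_X(t)-S_X(t+\varepsilon)\le\varepsilon\,\PP[\xi_X\ge t]
\le S_X(t-\varepsilon).
\]
Since $R(t+\varepsilon)>R(t)$, \eqref{eq:S} shows that
$S_X(t+\varepsilon)=o(S_X(t))$. Every limit point of
$v^{-1}\log\PP[\xi_X\ge t]$ therefore lies between $-R(t)$ and
$-R(t-\varepsilon)$. Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
We have $k\ell^2/T=\ell^2\sqrt{k/N}\to0$. The ratio $v/T$ equals $\sqrt{k/N}$
for the right tail and $\sqrt{k^3/N}$ for the left tail, so it also tends to
zero. Take $\lambda=\sqrt{(v+k\ell^2)/T}$. The first two conditions in
\eqref{eq:hyp} are then satisfied, and the third holds because
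$4\lambda\le\mu/2$ for large $k$.
\end{proof}

\section{Subexponential weights and truncation}\label{sec:sub}

We prove Theorem \ref{th:sub} by applying Proposition \ref{prop:ldp} to the
weights cut off at level $T$. Observe that
\[
\frac{k}{T^\gamma}=\Big(\frac{k^{2-\gamma}}{N^\gamma}\Big)^{1/2},\qquad
\frac{k^2}{T^\gamma}=\Big(\frac{k^{4-\gamma}}{N^\gamma}\Big)^{1/2},\qquad
\ell=O(\log N).
\]
The hypothesis for the left tail implies the one for the right tail. So in
both cases $v+k\ell^2=o(T^\gamma)$. Define $\lambda$ by
$\lambda T=\sqrt{(v+k\ell^2)\,T^\gamma}$. Then
\[
v+k\ell^2=o(\lambda T),\qquad\lambda\le\lambda T^{1-\gamma}\longrightarrow0 .
\]

Let $\bar X=X\mathbf 1_{\{|X|\le T\}}$, with mean $m$ and standard deviation
$\kappa$. Then $\kappa\to1$ and $|m|\le\E|X|^3/T^2$, so that $mn=O(1)$. Put
$X'=(\bar X-m)/\kappa$. For large $k$ we have $|X'|\le2|\bar X|+2$ and
\[
8\lambda|\bar X|\le8\lambda T^{1-\gamma}|X|^\gamma\le\tfrac\mu2|X|^\gamma .
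\]
Therefore
\[
(1+|X'|)^3e^{4\lambda|X'|}\le e^8(3+2|X|)^3e^{\mu|X|^\gamma/2}.
\]
The right-hand side is integrable and does not depend on $k$. By Proposition
\ref{prop:ldp}, $\xi_{X'}$ has rate $R$.

If no weight in the rectangle exceeds $T$ in absolute value, then
$G(\bX)=\kappa G(\bX')+mn$. On this event,
\[
|\xi_X-\kappa\xi_{X'}|\le|\kappa-1|+\frac{|m|n}{2T}\longrightarrow0 .
\]
The complementary event has probability at most
\[
Nk\,\PP[|X|>T]\le T^2e^{-\mu T^\gamma}\,\E e^{\mu|X|^\gamma}.
\]
Since $v=o(T^\gamma)$, Lemma \ref{lem:R}(ii) shows that $\xi_X$ has rate $R$.
\qed

\section{Optimality of the exponents}\label{sec:sharp}

Beyond the stated exponents, the corner weight alone can produce the
deviation. Let $0<\gamma\le1$, and let $X$ be symmetric with
$\PP[|X|\ge x]=e^{-cx^\gamma}$, where $c$ is chosen so that $\E X^2=1$. Then
$\E e^{\mu|X|^\gamma}<\infty$ for $\mu<c$. Suppose that $k\sim N^\alpha$ with
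$0<\alpha<1$. Every path contains $(1,1)$, so $G(\bX)=X_1^{(1)}+G'$ with $G'$
independent of $X_1^{(1)}$.

Considering one fixed path shows that $\PP[G'\ge0]\ge1/2$. Hence
\[
\PP\big[G(\bX)\ge2T(1+\varepsilon)\big]
\ge\tfrac12\,\PP\big[X\ge2T(1+\varepsilon)\big]=e^{-O(T^\gamma)} .
\]
If $\alpha>\gamma/(2-\gamma)$, then $T^\gamma=o(k)$. The left-hand side of
\eqref{eq:right} then tends to zero, and \eqref{eq:right} fails.

Now let $\gamma/(4-\gamma)<\alpha<\gamma/(2-\gamma)$. In this range
\eqref{eq:right} holds, and it implies $\PP[G'\le4T]\to1$. Thus, for large
$k$,
\[
\PP\big[G(\bX)\le2T(1-\varepsilon)\big]
\ge\tfrac12\,\PP\big[X\le-2T(1+\varepsilon)\big]=e^{-O(T^\gamma)} .
\]
Here $T^\gamma=o(k^2)$, so \eqref{eq:left} fails. The case $\gamma=1$ accounts
for the exponent $1/3$ in Theorem \ref{th:exp}. We make no claim of
optimality for the exponent $1/2$ in Theorem \ref{th:gauss}.

\end{document}
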